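# Tensor decomposition with many correlated spline factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fused lasso and trend filtering penalties are used in tensor decomposition to obtain factors that are piecewise polynomial in time. When such factors are numerous they must be highly correlated, so the usual incoherence assumptions fail. We study three-way arrays with Gaussian noise, comparable component weights and two well-conditioned modes. The factors in the third mode are discrete splines with unknown, well-spaced knots, and their correlations are unrestricted. For splines of any fixed degree $k\ge1$, we determine the minimax risk up to a constant factor, for every configuration of these factors and at every noise level. For piecewise constant factors we determine it up to logarithms. The upper bounds are attained by an algorithm that is given the rank and the scale of the weights, needs no initial values, and runs in time polynomial in the dimensions and the signal strength. We also give a change-point model with $J$ components in which signal strength of order $\sqrt J$ suffices, up to logarithms. In that model, every method based on a bounded number of preselected linear summaries of the time mode needs strength of order $J$.

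## 1 Introduction

### 1.1 Smoothness and collinearity in multiway arrays

Madrid-Padilla and Scott (2015) proposed generalized lasso penalties for the Parafac model

$$
\underline Y=\sum_{j=1}^J d_j\,u_j\circ v_j\circ w_j+\underline E\ \in\mathbb R^{L\times T\times S}. \tag{1}
$$

The factors are unit vectors, and $\underline E$ has independent standard normal entries. Their convergence theorem treats one sweep of block coordinate descent when $J=1$ and the initial values are close to the truth. For $J>1$, their bound contains a remainder that depends on the errors in the other components. It therefore does not say when several smooth components can be separated.

Smoothness itself makes this question difficult. The smooth unit vectors considered below can be covered, to any fixed accuracy, by a number of balls that does not depend on $S$. If $J$ is large, most of the $w_j$ must then have nearly parallel neighbors. Two components with parallel third factors cannot be identified at all.

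We show that one quantity measures the cost of this crowding. Let $\rho_{ij}$ be the sine of the angle between $w_i$ and $w_j$, let $d$ be the common scale of the weights, and put

$$
\varepsilon_i^2=\frac1{d^2}\Big(L+T+\sum_{j\ne i}\rho_{ij}^{-2}\Big). \tag{2}
$$

Suppose that the first two factor matrices are well conditioned, and that each $w_j$ is a spline of degree $k$ whose unknown knots are spaced by a fixed fraction of $S$. For $k\ge1$, the minimax risk for recovering the components is of order

$$
\sum_{i=1}^J\min(1,\varepsilon_i^2).
$$

For $k=0$ the same is true up to logarithmic factors. The upper bounds are attained in time polynomial in $L,T,S$ and $d$, with $J$ and $d$ known. The rank may equal $\min(L,T)$, and any number of the $w_j$ may coincide. The bounds also apply when the spectral norm of a noise slice is far larger than the gaps $d\rho_{ij}$ that must be resolved.

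### 1.2 Relation to previous work

Penalized decompositions were developed for matrices by Witten et al. (2009) and for sparse tensors by Allen (2012). The multiple-factor guarantees of Anandkumar et al. (2014), Sun et al. (2017) and, for a functional mode, Han et al. (2024) require incoherence between components.

Jennrich's algorithm (Leurgans et al., 1993) allows correlated factors, but its robust analysis loses polynomial factors in the dimension (Bhaskara et al., 2014). Beltrán et al. (2019) proved that algorithms which reduce the array to two slices are unstable, and showed how the condition number depends on the number of slices. Evert et al. (2022) use several pencils recursively. He and Kressner (2024) analyze a randomized method for the related problem of joint diagonalization.

Sums of inverse squared gaps, as in (2), are familiar from first-order perturbation theory and Cramér–Rao calculations (Cardoso, 1994; Tichavský et al., 2013). Those calculations describe the limit of vanishing noise. To our knowledge, no published estimator was known to attain (2) uniformly in the rank, the configuration and the noise level, even with unlimited computation.

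Several of our tools come from elsewhere. Combining matrices with anticommuting coefficients is the idea behind the Clifford pseudospectrum (Loring, 2015). The stability of three-dimensional Dirac operators under weak disorder (Fradkin, 1986) suggested using it here. The Frobenius norm of the inverse is known to govern the spectrum of deformed non-Hermitian random matrices (Bordenave and Capitaine, 2016). Our monotone coupling adapts the comparison principle for Dyson Brownian motion (Anderson et al., 2010, Section 4.3). The lower bound is a van Trees argument (Gill and Levit, 1995) on the orthogonal group, in the spirit of Mermin and Wagner (1966).

### 1.3 Basic definitions

We write $\times_n$ for multiplication along mode $n$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For unit vectors,

$$\rho(x,y)=\{1-(x^Ty)^2\}^{1/2}=\|xx^T-yy^T\|,$$

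which is a metric once $x$ and $-x$ are identified.

Singular values are listed in increasing order, $s_1(M)\le s_2(M)\le\cdots$, and

$$F_p(M)=\sum_n s_n(M)^{-2p}.$$

Thus $F_1(M)=\|M^{-1}\|_F^2$. A complex matrix is *standard Gaussian* if the real and imaginary parts of its entries are independent $N(0,1)$ variables.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters $k,\alpha,\kappa$ of Section 2. Their values may change from line to line.

### 1.4 Outline

Section 2 states the assumptions and the loss. Section 3 constructs the estimator. Section 4 gives the risk bounds and two consequences, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 Tensor decompositions with spline factors

Let $D^{(k+1)}$ be the difference matrix of order $k+1$. The penalty $\|D^{(k+1)}w\|_1$ is the fused lasso when $k=0$ and trend filtering when $k\ge1$ (Tibshirani, 2014). It favors vectors for which $D^{(k+1)}w$ is sparse. The indices of the nonzero entries of $D^{(k+1)}w$ are the *knots* of $w$.

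Fix $k\ge0$, $\alpha\in(0,1)$ and $\kappa\ge1$. Let $\mathcal W$ be the set of unit vectors in $\mathbb R^S$ whose knots, together with $0$ and $S$, are at mutual distance at least $\alpha S$. Similar minimum length conditions are used in univariate trend filtering (Guntuboyina et al., 2020). We take $2\le J\le\min(L,T)$ and $d\ge1$, and assume the following.

**(A1)** The singular values of $U=(u_1,\dots,u_J)$ and $V=(v_1,\dots,v_J)$ lie in $[1/\kappa,\kappa]$, and $d\le d_j\le\kappa d$ for all $j$.

**(A2)** Every $w_j$ belongs to $\mathcal W$. Different components may have different knots.

An estimator returns a finite list of triples $(\hat u,\hat v,\hat w)$ of unit vectors. Consider a partial one-to-one matching between this list and the true components. A triple matched to component $i$ costs

$$\rho(\hat u,u_i)^2+\rho(\hat v,v_i)^2+\rho(\hat w,w_i)^2.$$

Each unmatched triple and each unmatched component costs $1$. The loss $\mathcal L$ is the smallest total cost over all matchings. It thus charges for inaccurate, missed and spurious components.

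## 3 Solution algorithm

We test each trial curve $\theta$ on a grid by contracting the third mode against directions orthogonal to $\theta$. If $\theta=w_i$, component $i$ disappears and the rank drops. The task is to detect this drop, and to estimate the associated null vectors, in heavy noise.

### 3.1 Probes for a trial curve

For $0<t\le1$, set $\omega(t)=1$ if $k\ge1$ and $\omega(t)=\log(e/t)$ if $k=0$. Write

$$\ell=\omega(1/d),\qquad \lambda=\ell^{4/3},\qquad \delta(x,y)=d\,\rho(x,y).$$

In particular, $\ell=\lambda=1$ when $k\ge1$.

**Lemma 1.** *There are integers $m\ge2$ and $\nu$, depending only on $k$ and $\alpha$, such that the following objects can be computed in time polynomial in $S$ and $d$.*

*(a) A matrix $\Phi$ with at most $m$ orthonormal columns, such that $\|\Phi^Tw\|\ge1/2$ for all $w\in\mathcal W$.*

*(b) For each $\theta\in\mathcal W$, a matrix $K_\theta\in\mathbb R^{m\times S}$ with $\|K_\theta\|\le1$ and $K_\theta\theta=0$, such that for all $w\in\mathcal W\setminus\{\pm\theta\}$,*

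$$c\,\frac{\rho(\theta,w)}{\omega(\rho(\theta,w))}\le\|K_\theta w\|\le\rho(\theta,w).$$

*(c) A grid $\mathcal N\subset\mathcal W$ such that every $w\in\mathcal W$ is within $\delta$-distance $1$ of $\mathcal N$, and*

$$\#\{\theta\in\mathcal N:\delta(\theta,w)\le t\}\le C(\ell t)^\nu\qquad(t\ge1).$$

For $k\ge1$, the rows of $K_\theta$ are built from averages over fixed bins. For $k=0$, they also include functions that concentrate near the jumps of $\theta$.

### 3.2 One matrix for each trial curve

Let $q=2^{\lfloor m/2\rfloor}$. Choose Hermitian $q\times q$ matrices $\Gamma_1,\dots,\Gamma_m$ that anticommute and square to the identity. The usual tensor products of Pauli matrices have these properties. For $z\in\mathbb R^m$, put

$$\Gamma(z)=q^{-1/2}\sum_n z_n\Gamma_n.$$

All singular values of $\Gamma(z)$ equal $\|z\|/\sqrt q$, and $\|\Gamma(z)\|_F=\|z\|$.

Suppose that $\underline X\in\mathbb R^{J\times J\times S}$ has mean $\sum_jd_j\tilde u_j\circ\tilde v_j\circ w_j$ and independent standard normal noise. Form the block matrix whose $(a,b)$ block is $\Gamma(K_\theta X_{ab\cdot})$. Viewed as a real vector, the noise in each block has covariance at most the identity. Add independent Gaussian noise with the complementary covariance. The result is

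$$
M_\theta=A_\theta+G_\theta,\qquad A_\theta=\sum_j d_j\,\tilde u_j\tilde v_j^T\otimes\Gamma(K_\theta w_j), \tag{3}
$$

where $G_\theta$ is a standard Gaussian $qJ\times qJ$ matrix. We never use the joint law of $G_\theta$ for different values of $\theta$.

We summarize a matrix by $s_1(M)$ and

$$r(M)=\Big(\sum_{n>q}s_n(M)^{-2}\Big)^{-1/2}.$$

A small value of $s_1(M_\theta)$ suggests that some $w_j$ is near $\theta$. The next lemma shows that this evidence is reliable when $r(M_\theta)$ exceeds a constant. None of its bounds depends on the size of the matrix.

**Lemma 2.** *Let $A$ be a fixed complex $N\times N$ matrix and let $G$ be standard Gaussian. There are absolute constants $a_0\ge8$ and $c>0$ for which the following hold.*

*(a) If $s_n(A)\le s_n(A')$ for all $n$, then $G$ can be coupled with a standard Gaussian $G'$ so that $s_n(A+G)\le s_n(A'+G')$ for all $n$.*

*(b) For $n\le N$ and $t\ge0$, we have $\mathrm P\{s_n(A+G)>s_n(A)+t\}\le2^{n^2}e^{-t^2/4}$.*

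*(c) Suppose that $s\ge a\ge a_0$, $F_1(A)\le a^{-2}$ and $s_1(A)\ge s$. With probability at least $1-4e^{-cs}$,*

$$|F_1(A+G)-F_1(A)|\le\tfrac12a^{-2}\quad\text{and}\quad s_1(A+G)\ge\tfrac12(as^2)^{1/3}.$$

*(d) If $N>q$ and $s_1(A)\ge s>0$, then, with $C_q$ depending only on $q$,*

$$\mathrm P\{r(A+G)\ge2a_0,\ s_1(A+G)<s^{2/3}\}\le C_qe^{-cs}.$$

### 3.3 Multiple factors

The algorithm is given $J,d,k,\alpha$ and $\kappa$. It uses $\gamma=1/(32\kappa^3)$ and a sufficiently large constant $C_0$.

**Algorithm 1.** If $d^2<C_0(L+T)$, return the empty list. Otherwise proceed as follows.

1. **Split.** Draw two independent standard normal arrays $\underline E',\underline E''$. Apply to $(\underline Y,\underline E',\underline E'')$ an orthogonal $3\times3$ matrix with first column $(1,1,1)^T/\sqrt3$. This gives independent copies $\underline Y^1,\underline Y^2,\underline Y^3$ of model (1), with weights $d_j/\sqrt3$. From here on, $d_j$ and $d$ denote the rescaled values.

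2. **Compress.** Let $P$ and $Q$ contain the leading $J$ left singular vectors of the mode-1 and mode-2 unfoldings of $\underline Y^1\times_3\Phi^T$.

3. **Scan.** For each $\theta\in\mathcal N$, form $M_\theta$ from $\underline Y^2\times_1P^T\times_2Q^T$. Put
$$f(\theta)=s_1(M_\theta),\qquad r(\theta)=r(M_\theta),\qquad \operatorname{rad}(\theta)=\lambda\{1+f(\theta)\}^2+\gamma r(\theta).$$
Call $\theta$ a *candidate* if $r(\theta)\ge2a_0$.

4. **Select.** Two candidates *conflict* if $\delta(\theta,\theta')\le\max\{\operatorname{rad}(\theta),\operatorname{rad}(\theta')\}$. Visit the candidates in increasing order of $f$. Retain each one that conflicts with no previously retained candidate.

5. **Estimate.** For each retained $\theta$, form $M'_\theta$ from $\underline Y^3\times_1P^T\times_2Q^T$, with new auxiliary noise. Let $x,y\in\mathbb C^J\otimes\mathbb C^q$ be unit right and left singular vectors for $s_1(M'_\theta)$. Taking real and imaginary parts splits each into $2q$ vectors in $\mathbb R^J$. Let $\hat x$ and $\hat y$ be the longest of these. Return the unit vectors
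$$\hat u\propto\underline Y^3\times_2Q\hat x\times_3\theta,\qquad \hat v\propto\underline Y^3\times_1P\hat y\times_3\theta,\qquad\hat w=\theta.$$

The number of arithmetic operations, Gaussian draws and singular value decompositions is polynomial in $L,T,S$ and $d$. The degree of the polynomial depends on $k$ and $\alpha$.

## 4 Convergence analysis

For piecewise constant factors we use a weighted version of (2):

$$
\tilde\varepsilon_i^2=\frac1{d^2}\Big(L+T+\sum_{j\ne i}\frac{\log^2(e/\rho_{ij})}{\rho_{ij}^2}+\frac{\log^6(ed)}{\min_{j\ne i}\rho_{ij}^2}\Big).
$$

Both $\varepsilon_i$ and $\tilde\varepsilon_i$ are infinite if $\rho_{ij}=0$ for some $j\ne i$.

**Theorem 3.** *Under (A1) and (A2), Algorithm 1 satisfies*

$$
\mathrm E\mathcal L\le C\sum_{i=1}^J\min(1,\varepsilon_i^2)\quad\text{if }k\ge1,\qquad
\mathrm E\mathcal L\le C\sum_{i=1}^J\min(1,\tilde\varepsilon_i^2)\quad\text{if }k=0,
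$$

*where $C$ depends only on $k,\alpha$ and $\kappa$.*

**Theorem 4.** *Fix any unit vectors $w_1,\dots,w_J$, and let all weights equal $d$. For every estimator, even one that knows the $w_j$, there are $U$ and $V$ with orthonormal columns such that*

$$\mathrm E\mathcal L\ge c\sum_{i=1}^J\min(1,\varepsilon_i^2),$$

*where $c>0$ is an absolute constant.*

For fixed $w_1,\dots,w_J\in\mathcal W$, let $\mathcal R$ be the minimax risk over the parameters allowed by (A1). When $k\ge1$, the two theorems give

$$\mathcal R\asymp\sum_i\min(1,\varepsilon_i^2).$$

Ignorance of the curves and their knots therefore costs only a constant factor. When $k=0$, the bounds differ by at most a factor $C\log^6(ed)$, because $\varepsilon_i<1$ forces $\rho_{ij}>1/d$ for every $j\ne i$.

The first consequence shows how the risk depends on the number of directions in which the curves vary.

**Corollary 5.** *Let $k\ge1$ and $p\ge2$. Draw the $w_j$ independently and uniformly from the unit sphere of a $p$-dimensional subspace, and suppose that this sphere lies in $\mathcal W$. Averaging over the draw,*

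$$
\frac{\mathrm E\mathcal R}{J}\asymp\min\Big\{1,\frac{L+T}{d^2}+Jg_p(d)\Big\},\qquad
g_p(d)=\begin{cases}d^{-1},&p=2,\\ d^{-2}\log(ed),&p=3,\\ d^{-2},&p\ge4.\end{cases}
$$

When $L=T=J$, random linear, quadratic and cubic curves thus need $d^2$ of order $J^2$, $J\log J$ and $J$, respectively.

The second consequence concerns local adaptivity, which is a principal reason for using the fused lasso. A common alternative is to project the time mode on a preselected basis and then decompose the smaller array. With many components, that reduction can lose a power of $J$.

**Corollary 6.** *Let $L=T=J$, and let $S$ be a multiple of $4J$. Let $w_j$ equal $S^{-1/2}$ on its first $(J+j)S/(4J)$ coordinates and $-S^{-1/2}$ on the others. Consider the worst-case risk over (A1).*

*(a) Algorithm 1, with $k=0$ and $\alpha=1/4$, has risk $o(J)$ if $d^2/(J\log^6J)\to\infty$.*

*(b) Every estimator has risk at least $cJ$ if $d^2\le J\log J$.*

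*(c) Let $\Psi\in\mathbb R^{S\times p}$ be any deterministic matrix, possibly chosen with knowledge of the $w_j$. Every estimator based on $\underline Y\times_3\Psi^T$ has risk at least $cJ$ if $d^2\le J^2/p$.*

## 5 Discussion

Under (A1) and (A2), the difficulty of separating smooth components is described by the sum of inverse squared angles in (2). This sum is the familiar small-noise variance. Theorems 3 and 4 show that it remains the right order, up to logarithms when $k=0$, until recovery becomes impossible.

The results have several limits. We do not know whether the logarithms for $k=0$ can be removed. The upper bound uses the spacing of the knots, and does not cover an entire total variation ball. Algorithm 1 has large constants and uses a grid search, so it establishes what can be achieved in polynomial time and is not offered as a practical procedure. Whether penalized block coordinate descent attains the same risk remains open.

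## A Proof of technical results

### A.1 Proof of Lemma 1

Let $h$ be a linear combination of $w,\theta\in\mathcal W$. Their knots together divide $(0,S]$ into at most $2/\alpha$ pieces. Call a piece *long* if its length is at least $\alpha S/2$, and *short* otherwise. By the spacing condition, a short piece has a knot of $w$ at one end and a knot of $\theta$ at the other. Both of its neighbors are long.

Let the columns of $\Phi$ be the normalized indicators of $\min(m,S)$ consecutive bins of nearly equal size. If $S\le m$, then $\Phi\Phi^T=I$. Otherwise,

$$\|h-\Phi\Phi^Th\|^2\le\frac{2S}m\|D^{(1)}h\|_1^2\le\frac{CS}m\|h\|_\infty^2, \tag{4}$$

because $h$ consists of a bounded number of monotone stretches.

**The case $k\ge1$.** We claim that

$$\|h\|_\infty\le C\|h\|/\sqrt S. \tag{5}$$

This is immediate for bounded $S$, so assume that $S$ is large. Put $\pi(x)=\binom{x-1}k$. The sequence $\pi(s-\tau)1\{s>\tau\}$ has $(k+1)$th difference $1\{s=\tau\}$. Hence $h$ is a polynomial of degree at most $k$ on each piece, and this polynomial changes by a multiple of $\pi(s-\tau)$ at a knot $\tau$.

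By equivalence of norms on polynomials, the polynomial of any long piece is bounded on all of $[0,S]$ by $\mu=C\|h\|/\sqrt S$.

Now let $(\tau,\tau']$ be a short piece. The polynomials of its two neighbors differ by

$$\beta\pi(s-\tau)+\beta'\pi(s-\tau'),$$

which is therefore bounded by $2\mu$ on $[0,S]$. We have $\pi^{(k-1)}(x)=x-(k+1)/2$. So the $(k-1)$th derivative of this difference at $s=\tau'+(k+1)/2$ equals $\beta(\tau'-\tau)$. Markov's inequality for polynomials gives

$$|\beta|(\tau'-\tau)\le C\mu S^{1-k}.$$

On the short piece, $h$ differs from the polynomial of its left neighbor by at most $|\beta|(\tau'-\tau)^k\le C\mu$. This proves (5).

By (4) and (5), a large enough $m$ gives $\|\Phi^Th\|\ge\|h\|/2$ for every such $h$. This proves (a). It also proves (b), with $K_\theta=\Phi^T(I-\theta\theta^T)$.

**The case $k=0$.** Part (a) follows from (4) and the bound $\|w\|_\infty\le(\alpha S)^{-1/2}$.

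For (b), identify $x\in\mathbb R^S$ with the function equal to $\sqrt S x_s$ on $((s-1)/S,s/S]$. This is an isometry into $L^2[0,1]$. We rescale the knots accordingly, and use two kinds of test functions:

- the indicators of $\lceil4/\alpha\rceil$ equal subintervals of $[0,1]$;
- for each knot $\tau$ of $\theta$, the functions $\psi(x-\tau)$ and $\psi(\tau-x)$, where
$$\psi(y)=\frac{1\{0<y\le\alpha/2\}}{\sqrt y\,\log(e/y)}.$$

Each has $L^2$ norm at most $1$. Increase $m$ if necessary so that there are at most $m$ of them. Let $K_\theta w$ list their inner products with $h=(I-\theta\theta^T)w$, divided by $\sqrt m$ and padded with zeros. Then $\|K_\theta\|\le1$, $K_\theta\theta=0$ and $\|K_\theta w\|\le\|h\|=\rho(\theta,w)=:\rho$.

Put $\mu=\|K_\theta w\|$. Each long piece contains one of the subintervals, so $|h|\le C\mu$ on long pieces. Some piece, of length $t$ and height $z$, satisfies $z^2t\ge\alpha\rho^2/2$. If that piece is long, then $\rho\le C\mu$.

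If it is short, consider the function $\psi$ that starts at the knot of $\theta$ at its end and points into it. Its support meets only this piece and one long piece. Therefore

$$\frac{c|z|\sqrt t}{\log(e/t)}\le|z|\int_0^t\psi\le C\mu.$$

Since $|z|\le2\alpha^{-1/2}$, we have $t\ge c\rho^2$. It follows that $\rho\le C\mu\log(e/\rho)$, which proves (b).

**The grid.** There are polynomially many admissible knot sets, and each defines a subspace of bounded dimension. Take a net of $\delta$-radius $1/2$ in the unit sphere of each subspace. Let $\mathcal N$ be a maximal subset of their union with pairwise $\delta$-distances at least $1/2$. It covers $\mathcal W$ at radius $1$.

Fix $w\in\mathcal W$. For each grid point with $\delta(\theta,w)\le t$, choose its sign so that $h=\theta-w$ has norm at most $2t/d$. These vectors $h$ are $1/(2d)$-separated.

If $k\ge1$, their images under $\Phi^T$ are $1/(4d)$-separated. Comparing volumes bounds their number by $Ct^m$.

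If $k=0$, each $h$ is a sum of at most $2/\alpha$ terms $\beta\,1_I/\sqrt{|I|}$ with $|\beta|\le2t/d$. For a small constant $\eta>0$, approximate each term within $C\eta/d$ as follows.

- Round $\beta$ to a multiple of $\eta/d$.
- If $I$ is long, round its endpoints to multiples of $\eta^2/t^2$.
- If $I$ is short and $|I|\le\eta^2/d^2$, discard the term. This is allowed because $h$ is bounded.
- For any other short $I$, one endpoint is a knot of $w$. Keep that endpoint, and round $\log|I|$ to a multiple of $\eta^2/t^2$.

There are at most $C(\ell t)^\nu$ possible outcomes. For small $\eta$, separation shows that distinct grid points have distinct outcomes. $\square$

### A.2 Proof of Lemma 2

Let $G_t$ be a complex matrix Brownian motion with $G_1=G$. We use the following known fact (König and O'Connell, 2001; Demni, 2007). If the singular values of $A$ are distinct and positive, then those of $A+G_t$ remain so, and they solve

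$$
ds_n=dB_n+\Big(\frac1{2s_n}+\sum_{l\ne n}\frac{2s_n}{s_n^2-s_l^2}\Big)dt, \tag{6}
$$

where the $B_n$ are independent standard Brownian motions. It suffices to treat such starting points. The general case follows by approximation, since the law of $A+G$ is continuous in $A$ in total variation.

**(a)** The drift in (6) is smooth on the convex set $\{0<s_1<\dots<s_N\}$. Solutions are therefore pathwise unique, and we may drive both systems by the same Brownian motions.

The Jacobian of the drift has off-diagonal entries $4s_ns_l/(s_n^2-s_l^2)^2\ge0$. By the mean value formula, the difference of the two solutions solves a linear ordinary differential equation whose matrix is continuous in time and nonnegative off the diagonal. Such an equation preserves the nonnegative orthant.

**(b)** By (a), we may replace $A$ by $\operatorname{diag}(s_n(A)I_n,\,zI_{N-n})$ for any large $z$. Apply the perturbed matrix to the $n$-dimensional space of vectors $(x,-(zI+G_{22})^{-1}G_{21}x)$. This bounds its $n$th singular value by

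$$s_n(A)+\|G_{11}\|+\|G_{12}(zI+G_{22})^{-1}G_{21}\|.$$

The last term tends to zero as $z\to\infty$. The claim now follows from $\mathrm E\exp(\|G_{11}\|_F^2/4)=2^{n^2}$.

**(c)** Put $x_n=s_n^{-2}$. By Itô's formula and (6), $F_p(A+G_t)$ has drift

$$
2p^2F_{p+1}+4p\sum_{n<l}x_nx_l\frac{x_n^p-x_l^p}{x_n-x_l}=2p\sum_{j=1}^pF_jF_{p+1-j}.
$$

Its quadratic variation grows at rate $4p^2F_{2p+1}$. In particular, the drift of $F_1$ is $2F_1^2$. Since $F_2^2\le F_1F_3$, the drift of $F_3$ is at most $18F_1F_3$.

Let $b=(as^2)^{1/3}\ge a$. Then $F_3(A)\le s^{-4}F_1(A)\le b^{-6}$. Stop the process when $|F_1-F_1(A)|$ reaches $a^{-2}/2$ or $F_3$ reaches $2b^{-6}$.

Before that time, both $a^2F_1$ and $b^6F_3$ have drift between $0$ and $72a^{-2}$. This is at most $1/4$ when $a_0$ is large. Their quadratic variation rates satisfy

$$4a^4F_3\le8b^{-2},\qquad 36b^{12}F_7\le36b^{12}F_3^{7/3}\le200b^{-2}.$$

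For the process to stop by time $1$, one of the two martingale parts must move by at least $1/4$. By the exponential martingale inequality, this has probability at most $4e^{-cb^2}\le4e^{-cs}$. If the process has not stopped, then $s_1\ge F_3^{-1/6}\ge b/2$.

**(d)** By enlarging $C_q$, we may assume that $s\ge a_0$ and $qs^{-4/3}<a_0^{-2}/4$.

If $F_1(A)\le a_0^{-2}$, part (c) gives $s_1(A+G)\ge s^{2/3}$ with probability at least $1-4e^{-cs}$.

Otherwise choose $z>1$ with $F_1(zA)=a_0^{-2}$. By (c), with the same probability,

$$r(zA+G)^{-2}\ge\tfrac12a_0^{-2}-qs^{-4/3}>\tfrac14a_0^{-2}.$$

The function $r$ is nondecreasing in every singular value. Part (a) therefore gives $\mathrm P\{r(A+G)\ge2a_0\}\le4e^{-cs}$. $\square$

### A.3 Proof of Theorem 3

If $d^2<C_0(L+T)$, every $\varepsilon_i^2$ and $\tilde\varepsilon_i^2$ is at least $1/C_0$, so the empty list satisfies the bound. Assume the contrary. Rescaling $d$ by $\sqrt3$ affects only the constants.

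Define

$$
\Delta_i=d\min_{j\ne i}\rho_{ij},\qquad
h_i=\min\Big\{d\Big(\sum_{j\ne i}\frac{\omega(\rho_{ij})^2}{\rho_{ij}^2}\Big)^{-1/2},\ \frac{\Delta_i}{\ell^3}\Big\},
$$

with $h_i=0$ if $\Delta_i=0$. Both assertions of the theorem follow from

$$\mathrm E\mathcal L\le C\sum_i\Big\{\min(1,h_i^{-2})+\frac{L+T}{d^2}\Big\}. \tag{7}$$

Call $i$ *resolved* if $h_i\ge H$, where $H$ is a sufficiently large constant.

**Step 1: compression.** The mean of the mode-1 unfolding is $UW^T$, where $W$ has columns $d_jv_j\otimes\Phi^Tw_j$. Applying the lower singular value bound for $V$ slice by slice, and using Lemma 1(a), gives $s_1(W)\ge d/(2\kappa)$.

The noise matrix $E$ has $L$ rows and at most $mT$ columns. For large $C_0$, we therefore have $\|E\|\le d/(8\kappa^2)$ with probability at least $1-e^{-cd^2}$. Since $\|(I-PP^T)UW^T\|\le2\|E\|$, this implies $\|(I-PP^T)U\|\le1/(2\kappa)$. The same argument applies to $Q$.

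Thus, outside an event of probability $2e^{-cd^2}$, the matrices $\tilde U=P^TU$ and $\tilde V=Q^TV$ have singular values in $[1/(2\kappa),\kappa]$. The loss never exceeds $J+|\mathcal N|\le J+C(\ell d)^\nu$, so the exceptional event contributes at most $CJ/d^2$. From now on we condition on a value of $\underline Y^1$ outside this event.

For $\theta\in\mathcal N$, let $\delta_1(\theta)\le\delta_2(\theta)$ be the two smallest of the distances $\delta(\theta,w_j)$. Assign $\theta$ to the *cell* of a nearest $w_j$, breaking ties in a fixed way. From (3),

$$A_\theta=(\tilde U\otimes I)\operatorname{diag}\{d_j\Gamma(K_\theta w_j)\}(\tilde V\otimes I)^T.$$

Lemma 1(b) then gives

$$
s_1(A_\theta)\le\kappa^3\delta_1(\theta),\qquad s_{q+1}(A_\theta)\le\kappa^3\delta_2(\theta), \tag{8}
$$

and

$$s_1(A_\theta)\ge c\,\delta_1(\theta)/\ell\qquad\text{if }\delta_1(\theta)\ge1/4. \tag{9}$$

We will also use the following consequence of Lemma 1(c). It is obtained by summing over dyadic shells and using $\ell\le\lambda$:

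$$
\sum_{\theta\in\mathcal N:\ \delta(\theta,w_i)\ge t}e^{-c\delta(\theta,w_i)^{1/4}}\le Ce^{-c't^{1/4}}\qquad(t\ge\lambda/4). \tag{10}
$$

**Step 2: the matrix in a resolved cell.** Let $i$ be resolved, and fix $\theta$ in its cell. Let $x_0$ be a unit vector orthogonal to every $\tilde v_j$ with $j\ne i$. Then $|\tilde v_i^Tx_0|\ge1/(2\kappa)$.

Project the output of $M_\theta$ on $\tilde u_i^\perp\otimes\mathbb C^q$, which removes component $i$. Split the domain into $x_0\otimes\mathbb C^q$ and its orthogonal complement. In orthonormal bases, the projected matrix is

$$(\,g,\ B+G\,). \tag{11}$$

Here $g$ and $G$ are independent standard Gaussian matrices, $g$ has $q$ columns, and $B$ is square.

The projections of the vectors $\tilde u_j$, $j\ne i$, on $\tilde u_i^\perp$ still form a matrix with smallest singular value at least $1/(2\kappa)$. So the ordered singular values of $B$ are at least a constant times the ordered numbers $d\|K_\theta w_j\|$, $j\ne i$, each repeated $q$ times.

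In cell $i$ we have $\rho(\theta,w_j)\ge\rho_{ij}/2$. Also $\rho_{ij}\ge1/d$, and $t/\omega(t)$ is increasing. Lemma 1(b) therefore gives

$$F_1(B)\le Ch_i^{-2},\qquad s_1(B)\ge c\Delta_i/\ell\ge c\ell^2h_i.$$

Put $R=(B+G)^{-1}$, and apply Lemma 2(c) with $a=ch_i$ and $s=\ell^2a$. With probability at least $1-Ce^{-ch_i}$,

$$
\|R\|_F\le\frac C{h_i},\qquad\|R\|\le\frac C{\lambda h_i},\qquad r(\theta)\ge c_1h_i. \tag{12}
$$

The last inequality follows from the first and the interlacing relation $s_{n+q}(M_\theta)\ge s_n(B+G)$.

**Step 3: spurious components.** Call a candidate $\theta$ *deceptive* if

$$\delta_1(\theta)\ge\lambda/4\quad\text{and}\quad\lambda f(\theta)^2<c_2\,\delta_1(\theta)^{4/3},$$

where $c_2$ is a small constant. By (9), Lemma 2(d) applies with $s=c\delta_1(\theta)/\ell$. Since $\lambda=\ell^{4/3}$, the second condition implies $f(\theta)<s^{2/3}$. The first condition gives $\ell\le\{4\delta_1(\theta)\}^{3/4}$. Hence

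$$\mathrm P(\theta\text{ is deceptive})\le Ce^{-c\delta_1(\theta)^{1/4}}. \tag{13}$$

Call a candidate *stray* if $\operatorname{rad}(\theta)<4\delta_1(\theta)$. Let $N_i$ be the number of stray candidates in cell $i$. By the triangle inequality, two candidates in the same cell conflict if neither is stray. Thus at most $1+N_i$ points of cell $i$ are retained.

We claim that

$$\mathrm EN_i\le C\min(1,h_i^{-2}). \tag{14}$$

A stray candidate has $\delta_1>\lambda/4$ and $\lambda f^2<4\delta_1$. It is therefore deceptive once $\delta_1$ exceeds a constant $C_2$. By Lemma 1(c), the cell contains only a bounded number of points with $\lambda/4<\delta_1\le C_2$. Together with (10) and (13), this gives $\mathrm EN_i\le C$ for every $i$.

Now suppose that $i$ is resolved, and put $t=\gamma c_1h_i/4$. For large $H$, we have $t>C_2$.

A stray candidate with $\delta_1\le t$ has $r(\theta)<c_1h_i$, contrary to (12). The cell contains at most $Ch_i^{2\nu}$ points with $\lambda/4<\delta_1\le t$. These contribute at most $Ch_i^{2\nu}e^{-ch_i}$ to $\mathrm EN_i$.

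The remaining stray candidates are deceptive. By (10) and (13), they contribute at most $C\exp(-ch_i^{1/4})$. This proves (14).

**Step 4: resolved components are found.** Let $i$ be resolved, and fix $\theta^*\in\mathcal N$ with $\delta(\theta^*,w_i)\le1$. This point lies in cell $i$. Let $\Omega_i$ be the event on which all of the following hold:

1. $\theta^*$ is a candidate.
2. $\lambda\{1+f(\theta^*)\}^2\le\Delta_i/8$.
3. $\gamma r(\theta^*)\le\Delta_i/8$.
4. $\gamma r(\theta)\le\delta(\theta,w_i)/4$ for every $\theta\in\mathcal N$ outside cell $i$.

Condition 1 fails with probability at most $Ce^{-ch_i}$, by (12). By (8) and Lemma 2(b),

$$\mathrm P\{f(\theta^*)>t\}\le Ce^{-ct^2}. \tag{15}$$

Since $\Delta_i/\lambda\ge h_i$, condition 2 also fails with probability at most $Ce^{-ch_i}$.

For conditions 3 and 4, we use $r(\theta)\le s_{q+1}(M_\theta)$, (8) and Lemma 2(b). We have $\delta_2(\theta^*)\le2\Delta_i$ and $\Delta_i/(8\gamma)=4\kappa^3\Delta_i$. So condition 3 fails with probability at most $Ce^{-c\Delta_i^2}$.

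Outside cell $i$, we have $\delta_2(\theta)\le\delta(\theta,w_i)$ and $\delta(\theta,w_i)\ge\Delta_i/2$. Each such point violates condition 4 with probability at most $Ce^{-c\delta(\theta,w_i)^2}$. Summing these by (10), we conclude that

$$\mathrm P(\Omega_i^c)\le Ch_i^{-2}. \tag{16}$$

On $\Omega_i$, either $\theta^*$ is retained or it conflicts with a retained $\theta$ for which $f(\theta)\le f(\theta^*)$. Suppose that such a $\theta$ lay outside cell $i$, and put $t=\delta(\theta,w_i)\ge\Delta_i/2$. Then

$$\operatorname{rad}(\theta)\le\Delta_i/8+t/4\le t/2,\qquad\operatorname{rad}(\theta^*)\le\Delta_i/4\le t/2.$$

But $\delta(\theta,\theta^*)\ge t-1>t/2$, so there would be no conflict.

Hence, on $\Omega_i$, the first retained point $\hat\theta_i$ of cell $i$ exists and satisfies $f(\hat\theta_i)\le f(\theta^*)$.

Suppose that $\delta(\hat\theta_i,w_i)\ge\lambda t$ for some $t\ge1$. Then either $\hat\theta_i$ is deceptive or $f(\theta^*)^2\ge c_2t$. By (10), (13) and (15), this has probability at most $C\exp(-ct^{1/4})$. Integrating gives

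$$\mathrm E\big[\delta(\hat\theta_i,w_i)^2;\Omega_i\big]\le C\lambda^2. \tag{17}$$

Since $h_i\le d/\ell^3$, it follows that $\mathrm E[\rho(\hat\theta_i,w_i)^2;\Omega_i]\le Ch_i^{-2}$.

**Step 5: the other two factors.** Condition on the scan, with $\Omega_i$ holding, and write $\theta=\hat\theta_i$. The third copy is independent of the scan, so Step 2 applies to $M'_\theta$.

Write the right singular vector as $x=x_0\otimes x_1+x_2$, with $x_2$ orthogonal to $x_0\otimes\mathbb C^q$. By (11),

$$\|gx_1+(B+G)x_2\|\le s_1(M'_\theta),$$

and therefore

$$\|x_2\|\le\|R\|\,s_1(M'_\theta)+\|Rg\|_F.$$

By independence, $\mathrm E(\|Rg\|_F^2\mid R)=2q\|R\|_F^2$. By (8) and Lemma 2(b), $\mathrm Es_1(M'_\theta)^2\le C\{1+\delta(\theta,w_i)^2\}$. We use the first two bounds in (12) when they hold, and $\|x_2\|\le1$ otherwise. This gives

$$\mathrm E\|x_2\|^2\le\frac C{h_i^2}\Big\{1+\frac{\delta(\theta,w_i)^2}{\lambda^2}\Big\}. \tag{18}$$

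The real vector $\hat x$ has norm between $(2q)^{-1/2}$ and $1$. Its component orthogonal to $x_0$ has norm at most $\|x_2\|$. Before normalization, $\hat u$ equals

$$\sum_jd_j(\tilde v_j^T\hat x)(w_j^T\theta)\,u_j+E_\theta Q\hat x,$$

where $E_\theta$ is an $L\times T$ matrix of independent standard normal variables.

The sum over $j\ne i$ has norm at most $Cd\|x_2\|$. If $\|x_2\|$ and $\rho(\theta,w_i)$ are below a small constant, the coefficient of $u_i$ has magnitude at least $cd$. Hence

$$\rho(\hat u,u_i)\le C\{\|x_2\|+\rho(\theta,w_i)+\|E_\theta\|/d\}.$$

This inequality is trivial when either of those two quantities is not small, so it always holds. Finally, $\mathrm E\|E_\theta\|^2\le C(L+T)$. Combining this with (17) and (18),

$$\mathrm E\big[\rho(\hat u,u_i)^2;\Omega_i\big]\le C\Big(h_i^{-2}+\frac{L+T}{d^2}\Big). \tag{19}$$

The same argument applied to $(M'_\theta)^*$ gives this bound for $\hat v$.

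**Step 6: the total loss.** Match each resolved $i$ for which $\Omega_i$ holds to the triple produced by $\hat\theta_i$. By (16), the expected number of unmatched components is at most $C\sum_i\min(1,h_i^{-2})$.

By Step 3, the number of unmatched triples exceeds the number of unmatched components by at most $\sum_iN_i$. Inequalities (14), (17) and (19) now give (7). $\square$

### A.4 Proof of Theorem 4

Assume that $L\ge T$, exchanging the first two modes if necessary. Draw independent Haar orthogonal matrices with columns $u_1,\dots,u_L$ and $v_1,\dots,v_T$. Use the first $J$ columns of each in (1). It suffices to bound the average risk under this prior. We condition on any internal randomness of the estimator.

**Removing the labels.** Go through the reported vectors $\hat u_a$ in order, and keep a maximal subset with pairwise $\rho$-distances at least $1/2$. For $i\le J$, let $e_i$ be the smallest value of $\rho(\hat u_a,u_i)^2$ among the kept vectors. Set $e_i=1$ if there are none. We claim that

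$$\sum_{i\le J}e_i\le201\mathcal L. \tag{20}$$

Fix an optimal matching. Call a reported vector *accurate* if it is matched and lies within $1/10$ of its partner. At most $100\mathcal L$ reported vectors are not accurate, and at most $100\mathcal L$ components lack an accurate partner.

Suppose that the accurate partner of $u_i$ was discarded. Then another vector, which was kept, lies within $0.6$ of $u_i$. Because the $u_j$ are orthonormal, that vector cannot be accurate, and it cannot be within $0.6$ of a second $u_j$. So there are at most $100\mathcal L$ such indices $i$. The remaining indices contribute at most $\mathcal L$ in total. This proves (20).

**Information along rotations.** Fix $i\le J$, and take $j\le L$ with $j\ne i$. Let $X_j$ denote differentiation along the rotation with $\dot u_i=u_j$ and $\dot u_j=-u_i$. If $j\le J$, also rotate $\dot v_i=\sigma v_j$ and $\dot v_j=-\sigma v_i$, for a fixed sign $\sigma$. These rotations preserve the prior.

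For $j\le J$, the derivative of the mean array is

$$d\,(u_j\circ v_i+\sigma u_i\circ v_j)\circ(w_i-\sigma w_j).$$

The Fisher information along $X_j$ is therefore

$$I_j=2d^2\|w_i-\sigma w_j\|^2. \tag{21}$$

With the better choice of sign, $I_j\le4d^2\rho_{ij}^2$. For $j>J$, the information is $I_j=d^2$.

**Integration by parts.** Choose a smooth odd function $\chi$ on $[-1,1]$ with $|\chi|\le1$. Require that $\chi(t)=\operatorname{sign}(t)$ when $1-t^2\le1/100$, and that $\chi(t)=0$ when $1-t^2\ge1/25$. Summing over the kept vectors, put

$$\phi_j=\sum_a\chi(\hat u_a^Tu_i)\,\hat u_a^Tu_j.$$

At most one kept vector is within $1/5$ of $u_i$. Hence $\sum_{j\ne i}\phi_j^2\le e_i$.

With the data held fixed,

$$-X_j\phi_j=\sum_a\big\{\chi(\hat u_a^Tu_i)\,\hat u_a^Tu_i-\chi'(\hat u_a^Tu_i)(\hat u_a^Tu_j)^2\big\}\ge1-Ce_i.$$

Indeed, the sum equals $\sqrt{1-e_i}$ when $e_i\le1/100$, and it is bounded below by an absolute constant otherwise.

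Let $\Lambda$ be the likelihood. Invariance of the prior gives $-\mathrm EX_j\phi_j=\mathrm E(\phi_jX_j\log\Lambda)$. By the Cauchy–Schwarz inequality,

$$(1-C\,\mathrm Ee_i)_+^2\le I_j\,\mathrm E\phi_j^2.$$

Thus either $\mathrm Ee_i\ge1/(2C)$, or every $I_j$ is positive and $\mathrm E\phi_j^2\ge1/(4I_j)$. In both cases,

$$\mathrm Ee_i\ge c\min\Big(1,\sum_{j\ne i}I_j^{-1}\Big). \tag{22}$$

Since $\rho_{ij}\le1$ and $L-1\ge(L+T)/4$,

$$\sum_{j\ne i}I_j^{-1}\ge\frac1{d^2}\Big(L-J+\frac14\sum_{j\le J,\,j\ne i}\rho_{ij}^{-2}\Big)\ge\frac{\varepsilon_i^2}{32}.$$

Summing (22) over $i$ and applying (20) completes the proof. $\square$

### A.5 Proofs of the corollaries

**Corollary 5.** Given $w_i$, the variables $Z_j=\min\{1,(d\rho_{ij})^{-2}\}$, $j\ne i$, are independent. We have $\mathrm P(\rho_{ij}\le t\mid w_i)\asymp t^{p-1}$ for $0<t\le1$, so $\mathrm E(Z_j\mid w_i)\asymp g_p(d)$.

For independent variables with values in $[0,1]$,

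$$1-\exp\Big(-\tfrac12\sum_j\mathrm EZ_j\Big)\le\mathrm E\min\Big(1,\sum_jZ_j\Big)\le\min\Big(1,\sum_j\mathrm EZ_j\Big).$$

The result now follows from Theorems 3 and 4. $\square$

**Corollary 6.** Here $w_i^Tw_j=1-|i-j|/(2J)$, so $\rho_{ij}^2\asymp|i-j|/J$. Consequently $\varepsilon_i^2\asymp J\log J/d^2$. When $d^2\ge J$, we also have $\tilde\varepsilon_i^2\le CJ\log^6(ed)/d^2$. Theorems 3 and 4 give (a) and (b).

For (c), we may replace $\Psi$ by an orthonormal basis of its column space. The reduced array follows model (1), with $\Psi^Tw_j$ in place of $w_j$. The derivations of (20), (21) and (22) do not require these vectors to have unit length.

The differences $w_{j+1}-w_j$ have disjoint supports and squared norm $1/J$. Bessel's inequality gives

$$\sum_{j<J}\|\Psi^T(w_{j+1}-w_j)\|^2\le p/J.$$

At least half of these $J-1$ terms are at most $4p/J^2$. Suppose that $d^2\le J^2/p$. For each such index $j$, the information (21) for the pair $(j,j+1)$, with $\sigma=1$, is at most $8$. Then (22) gives $\mathrm Ee_j\ge c$, and (20) gives $\mathrm E\mathcal L\ge cJ$. $\square$
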